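\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{\bf Robustness to Noise at Constant Cost\\in Approval-Based Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When approval ballots are noisy reports of a true committee, a voting rule should find this committee under many kinds of noise, and from few votes. The modal committee rule meets the first requirement, but needs exponentially many votes even under simple noise. We show that the two requirements are compatible. For electing $k$ out of $m\geq 3k$ alternatives, we construct one rule that is monotone robust against every distance metric and has the following guarantee. For \emph{every} alternative-independent noise model with ballots of a fixed size, it needs only an absolute constant factor more votes than the best rule that knows the model. In contrast, every approval-based counting choice rule loses a factor $\Omega(\binom{m}{k}^{1/3}/m^3)$ on some such model. When ballots come in $L$ sizes, our rule loses a factor $O(L)$, and we prove that a polynomial dependence on $L$ is necessary.
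\end{abstract}

\section{Introduction}\label{sec:intro}
In epistemic social choice, an election is a way of discovering a \emph{ground truth} from the unreliable opinions of voters. A designer who knows how the voters err can tailor the rule to their errors, for example by maximizing likelihood~\citep{Y88,CS05}. Since designers rarely know this, \citet{CPS14,CPS16} looked for rules that converge to the truth for whole classes of noise models.

\citet{CKKK20} brought this approach to approval-based committee elections. They compared the approval-based counting choice (ABCC) rules of \citet{LS18}, and proved that exactly one of them converges to the true committee under all monotonic noise. It is the \emph{modal committee} rule (MC), which elects the committee that is cast most often as a ballot. However, MC has to wait for a voter who makes no mistake. If each of the $m$ alternatives is misjudged independently with probability $1/3$, this takes exponentially many votes, whereas approval voting (AV) needs $O(\log m)$. On the other hand, there is monotonic noise for which AV does not converge to the truth at all. \citet{CKKK20} left both sample complexity and rules outside the ABCC class for future work.

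We ask whether robustness really has to be paid for with votes. We use the most demanding benchmark: on each noise model, a rule is compared with the best rule designed for that very model. We consider all models that treat the alternatives symmetrically, in the sense that the probability of a ballot depends only on its size and on how many members of the true committee it contains.

Our main result (Section~\ref{sec:main}) is a single rule that is as robust as MC and, when ballots have a fixed size, is within an \emph{absolute constant factor} of this benchmark on every such model. The constant does not depend on the number of alternatives, the committee size, the ballot size, or the noise. With $L$ ballot sizes the factor is $O(L)$, so it is $O(m)$ for unrestricted ballots. The starting point is that a symmetric model cannot single out a wrong committee, because many other committees look exactly like it. This already shows that polynomially many neutral rules can be merged into one at constant cost (Section~\ref{sec:merge}). Most of the work goes into finding polynomially many rules that together match every tailored rule. In Section~\ref{sec:lower} we show that no ABCC rule comes close to our guarantee, and that the dependence on $L$ cannot be removed. Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:open} lists open problems.

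\subsection{Further related work}
\citet{PS15} and \citet{CM17} study approval ballots, including ballots of a fixed size, that are derived from noisy rankings. \citet{ALY22a,ALY22b} derive maximum likelihood rules for particular families of approval noise. \citet{HIEX26} prove guarantees in the limit for rules in participatory budgeting. To our knowledge, no committee rule was previously known to be within even a polynomial factor of the best tailored rule on all symmetric models. \citet{BACS25} propose choosing among voting rules by their consistency on random halves of the electorate. Our merging step uses a related idea and gives it a sample complexity guarantee.

Competing with a decoder that knows the channel is the subject of universal decoding~\citep{G75,FL98,EF26}; see \citet{HEM19} for an application to group testing. The procedure of Section~\ref{sec:fit} is a version of Goppa's maximum mutual information decoder, and merging a small family of decoders is an idea of \citet{FL98}. That theory mainly compares rates and error exponents as the block length grows. Here the number of unknown noise parameters grows with the committee size, and we compare the numbers of votes at which exact recovery first becomes possible. We also borrow the invariance argument behind permutation tests, Pearson's chi-square statistic, and the random-sign method for testing lower bounds~\citep[see][]{P08}.

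\section{Preliminaries}\label{sec:prelim}
There are $m$ alternatives, and a \emph{committee} is a set of $k\geq1$ of them. We assume throughout that $m\geq 3k$. All constants, including those hidden by $O$ and $\Omega$, are absolute.

\subsection{Approval-based multiwinner voting}
A vote is a set of alternatives, and a \emph{rule} maps each profile $\Pi=(S_1,\dots,S_n)$ of votes to a nonempty set of committees. The \emph{ABCC rule} $f$ elects the committees $V$ that maximize $\sum_i f(|V\cap S_i|,|S_i|)$, where $f$ is non-decreasing in its first argument.

We build rules from \emph{procedures}. A procedure reads a prescribed number of votes, may randomize, and returns one committee. Ties in procedures are broken uniformly at random. A rule or procedure is \emph{neutral} if it commutes (in distribution) with renaming the alternatives, and \emph{anonymous} if it ignores the order of the votes.

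For committees $U$ and $V$, let $\dist(U,V)=|U\setminus V|$. If this distance is $j$, let $N(U,V)=\binom kj\binom{m-k}{j}$. This is the number of committees at distance $j$ from $U$, and the permutations that preserve $U$ act transitively on them. Put
\[
h(j)=j\ln(m/j),\qquad h(0)=0,\qquad \Lambda=h(k).
\]
The function $h$ increases on $[0,k]$, where $h(j)\geq j\Lambda/k\geq j$; also, $\Lambda\le m$. Standard bounds on binomial coefficients show that at most $e^{3h(j)}$ committees are within distance $j$ of $U$, and that for $V\neq U$,
\begin{equation}\label{eq:orbit}
N(U,V)\geq\max\{2,\ \sqrt m,\ e^{h(\dist(U,V))/2}\}.
\end{equation}
Grouping the committees by distance, we obtain, for $s\geq1$,
\begin{equation}\label{eq:sum}
\sum_{V\neq U}N(U,V)^{-s}\leq m^{(3-s)/2}.
\end{equation}

\subsection{Noise models}
A noise model $\M$ assigns to each ground truth committee $U$ a distribution $P_U$ from which votes are drawn independently. For a distribution $P$ over votes, $P(\Pi)$ denotes $\prod_iP(S_i)$. The \emph{type} of a vote $S$ relative to $U$ is $\tau_U(S)=(|U\cap S|,|S|)$.

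\begin{definition}[symmetric noise]
A noise model $\M$ is symmetric if $P_U(S)$ is a function of $\tau_U(S)$. We denote by $L(\M)$ the number of ballot sizes that have positive probability.
\end{definition}

Following \citet{CKKK20}, a model is \emph{$d$-monotonic}, for a metric $d$ on sets, if $P_U(S)>P_U(S')$ exactly when $d(U,S)<d(U,S')$. The metric is \emph{alternative-independent} if it is invariant under renaming. It is \emph{natural} if $|X|=|Y|$ and $|X\cap S|>|Y\cap S|$ imply $d(X,S)\leq d(Y,S)$. The models that they associate with alternative-independent metrics are symmetric. Conversely, a symmetric model in which $U$ is the unique most likely vote is $d$-monotonic for the following alternative-independent metric. For $X\neq Y$, let
\begin{equation}\label{eq:metric}
d(X,Y)=d(Y,X)=2-P_X(Y)\quad\text{if $X$ is a committee},
\end{equation}
and let $d(X,Y)=2$ if neither set is a committee. The triangle inequality holds because all nonzero distances lie in $[1,2]$. Our upper bounds do not require monotonicity.

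For a symmetric model, let $\pi(y)$ be the probability of ballot size $y$, and let $Q$ be the average of $P_U$ over all committees $U$. Thus $Q$ draws a size from $\pi$ and then a uniformly random set of that size. For a type $c=(x,y)$, write
\[
p(c)=P_U[\tau_U=c],\qquad q(c)=Q[\tau_U=c]=\pi(y)q_y(x),\qquad q_y(x)=\binom kx\binom{m-k}{y-x}\Big/\binom my .
\]

\subsection{Evaluating rules against noise models}
A rule \emph{succeeds} if it returns the ground truth and no other committee. It is \emph{monotone robust against $d$} if, for every $d$-monotonic model, its success probability tends to $1$ with the number of votes.

\begin{definition}[sample complexity]
For a rule $R$, let $n(R,\M)$ be the least $n$ such that, for every ground truth and every number of votes that is at least $n$, $R$ succeeds with probability at least $2/3$. Let $n^*(\M)$ be the least $n$ such that some procedure on $n$ votes, which may depend on $\M$, succeeds with probability at least $2/3$ for every ground truth.
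\end{definition}

Both quantities may be infinite. As usual, a majority over $O(\ln(1/\varepsilon))$ disjoint groups of votes reduces the error to $\varepsilon$. We need only a rough bound on $n^*$. Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. In a symmetric model, $H(P_U,P_V)$ depends only on $j=\dist(U,V)$, and we denote it by $H_j$.

\begin{lemma}\label{lem:hell}
In a symmetric model, $n^*(\M)=O(\Lambda/H_1^2)$ and $H(P_U,Q)\leq kH_1$.
\end{lemma}

\begin{proof}
Given two committees at distance $1$, take $k-j$ of their common members and $j$ alternatives outside both. The resulting committee is at distance $j$ from each, so $H_1\leq 2H_j$. Hence, with $n$ votes from $P_U$, a given $V\neq U$ has $P_V(\Pi)\geq P_U(\Pi)$ with probability at most $\sum_\Pi\sqrt{P_U(\Pi)P_V(\Pi)}\leq(1-H_1^2/8)^n$. A union bound shows that maximum likelihood achieves the first claim. The second follows from $H_j\leq jH_1$ and the convexity of $H^2$.
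\end{proof}

\section{Neutral Rules Can Be Merged}\label{sec:merge}
Suppose that a procedure is run independently on $r$ disjoint groups of votes. We say that it \emph{confirms} a committee if it returns it on at least $3r/5$ groups. By Hoeffding's inequality, a committee that is returned with probability at least $2/3$ is confirmed with probability at least $1-e^{-2r/225}$. The next lemma bounds the probability of confirming a wrong committee, however poor the procedure is.

\begin{lemma}\label{lem:confirm}
There is a constant $\gamma>0$ with the following property. Suppose that the distribution of a vote is invariant under the permutations that preserve the committee $V$. Then a neutral procedure, run on $r$ groups, confirms a given $W\neq V$ with probability at most $N(V,W)^{-\gamma r}$.
\end{lemma}

\begin{proof}
Let $N=N(V,W)\geq2$. All $N$ committees in the orbit of $W$ are returned with the same probability, which is thus at most $1/N$. The Chernoff bound for confirming $W$ is $e^{-r\psi(N)}$, where $\psi(N)$ is the relative entropy of a coin of bias $3/5$ with respect to one of bias $1/N$. The ratio $\psi(N)/\ln N$ is positive for every integer $N\geq2$ and tends to $3/5$. Let $\gamma$ be its infimum.
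\end{proof}

\begin{theorem}\label{thm:merge}
For each power of two $n$, let $\mathcal F_n$ be a set of at most $K$ neutral procedures on $n$ votes. There is an anonymous and neutral rule $R$ that is monotone robust against every distance metric and has the following property. If $\M$ is symmetric and some procedure in $\mathcal F_n$ succeeds on $\M$ with probability at least $2/3$, then $n(R,\M)=O(1+\ln K/\ln m)\cdot n$.
\end{theorem}

\begin{proof}
Let $r_1$ be a large constant multiple of $1+\ln K/\ln m$. Given $n'$ votes, shuffle them. For each power of two $n$ with $r=\lfloor n'/n\rfloor\geq r_1$, run every procedure of $\mathcal F_n$ on $r$ disjoint groups. Pick a uniformly random confirmed committee, or a uniformly random committee if none is confirmed.

Different values of $n$ give different values of $r$. By Lemma~\ref{lem:confirm} and~\eqref{eq:sum}, a wrong committee is confirmed with probability at most $K\sum_{r\geq r_1}m^{(3-\gamma r)/2}\leq0.05$. If $\mathcal F_n$ contains a successful procedure and $n'\geq\lceil r_1\rceil n$, the truth is confirmed with probability at least $0.95$. So the pick is wrong with probability at most $0.1$. Let $R'$ return the committees that are most likely to be picked, given the profile. This rule is deterministic, anonymous, and neutral. By Markov's inequality, it succeeds with probability at least $0.8$.

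Finally, if some committee is cast as a ballot at least $\sqrt{2n'(m+5)}$ more times than every other committee, let $R$ return it. Otherwise, let $R$ agree with $R'$. In a $d$-monotonic model, the ground truth is the unique most likely vote, so its lead grows linearly in $n'$. Hence $R$ is monotone robust against every $d$. In a symmetric model, each wrong committee is exactly as likely to be cast as some other committee. By Hoeffding's inequality, the probability that any wrong committee has the required lead is at most $2^me^{-(m+5)}<0.01$. Thus $R$ succeeds with probability at least $0.79$.
\end{proof}

\begin{corollary}
For any $K$ neutral rules $R_1,\dots,R_K$, there is a rule $R$ that is monotone robust against every distance metric and satisfies $n(R,\M)=O(1+\ln K/\ln m)\cdot\min_in(R_i,\M)$ for every symmetric $\M$.
\end{corollary}

No restriction on ballot sizes is needed here. We will use one more consequence of symmetry. The \emph{boost} of a procedure runs it on $2000$ disjoint groups and returns the $k$ alternatives that occur in the most outputs. Boosting preserves neutrality.

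\begin{lemma}\label{lem:boost}
There is a constant $C_0$ with the following property. Let $0<\alpha\leq1$. If, in a symmetric model, a neutral procedure returns a committee within distance $\alpha k$ of the truth with probability at least $0.9$, then its boost returns one within distance $C_0\alpha^{500}k$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
Call an output good if it is within distance $\alpha k$ of the truth $U$. At least $1500$ outputs are good with probability at least $0.99$. Condition on which outputs these are. They remain independent, and their distributions are invariant under the permutations that preserve $U$. So a good output omits a given member of $U$ with probability at most $\alpha$, and includes a given non-member with probability at most $\alpha k/(m-k)$.

Call an alternative misjudged if at least $500$ good outputs err on it. The expected number of misjudged alternatives is at most
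\[
2^{2000}\left(k\alpha^{500}+(m-k)\Big(\frac{\alpha k}{m-k}\Big)^{500}\right)\leq2^{2001}\alpha^{500}k.
\]
Every other member of $U$ occurs in more than $1000$ outputs, and every other non-member in fewer. Pair the members that the boost omits with the non-members that it elects. Each pair contains a misjudged alternative, and Markov's inequality completes the proof.
\end{proof}

\section{A Robust Rule with Optimal Sample Complexity}\label{sec:main}
This section is devoted to our main result.

\begin{theorem}\label{thm:main}
For all $m\geq3k$, there is an anonymous and neutral rule $R$ that is monotone robust against every distance metric and satisfies
\[
n(R,\M)=O\big(\sqrt L+Lk^{-1/200}\big)\cdot n^*(\M)
\]
for every symmetric noise model $\M$, where $L=L(\M)$. In particular, $n(R,\M)=O(n^*(\M))$ whenever ballots have a fixed size.
\end{theorem}

The difficulty is that the noise has up to $k$ unknown parameters per ballot size, while an optimal procedure may separate the truth from its neighbors by only $O(\ln m)$ in log-likelihood. Fitting the parameters can drown this difference. We therefore aim only to come within distance
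\[
J=k^{1-\theta},\qquad\text{where }\theta=1/200,
\]
of the truth. Let $k_0$ be a large constant. For $k>k_0$ we have $C_0(J/k)^{500}k<1$, so Lemma~\ref{lem:boost} turns this accuracy into exact recovery. To reach it, we fit a model with $O(k^{0.9})$ parameters per size. If this model misses much of the signal, a chi-square statistic detects the missing part.

Throughout the section, $\M$ is symmetric with $n^*=n^*(\M)<\infty$, the ground truth is $U$, and $P=P_U$. Let $\nu$ be the power of two with $n^*\leq\nu<2n^*$, and let $r$ be an integer that is at least a large constant $r_0$. Our procedures take $\nu$ and $r$ as parameters. Theorem~\ref{thm:merge} will remove the need to know them.

\subsection{Fitting the noise}\label{sec:fit}
For a committee $V$, let $\bar P_V$ be the average of $P$ over the permutations that preserve $V$. Equivalently, $\tau_V$ has the same distribution under $\bar P_V$ as under $P$, and $\bar P_V$ is uniform given $\tau_V$. The mere existence of a successful procedure forces large likelihood ratios against all these distributions.

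\begin{lemma}\label{lem:ratio}
Let $\Pi$ consist of $r\nu$ votes from $P$. With probability at least $0.99$, every $V\neq U$ satisfies $P(\Pi)\geq N(U,V)^{\gamma r/2}\,\bar P_V(\Pi)$.
\end{lemma}

\begin{proof}
Take a procedure on $\nu$ votes that succeeds with probability at least $2/3$ for every ground truth. Make it neutral by renaming the alternatives at random and undoing the renaming on its output. Let $E$ be the event that it confirms $U$ on $r$ groups. Under $P$, this event fails with probability at most $e^{-2r/225}$. Under $\bar P_V$, it occurs with probability at most $N(U,V)^{-\gamma r}$, by Lemma~\ref{lem:confirm}. Hence, under $P$, the probability that $E$ occurs and $P(\Pi)<N(U,V)^{\gamma r/2}\bar P_V(\Pi)$ is at most $N(U,V)^{-\gamma r/2}$. Now sum over $V$, using~\eqref{eq:sum} and $r\geq r_0$.
\end{proof}

Let $\mathcal B$ be a partition of the types into \emph{blocks}, each containing types of a single ballot size. Let $\vol(B)$ be the number of sets $S$ with $\tau_V(S)\in B$, which does not depend on $V$. The procedure $\textsc{Fit}(\mathcal B)$ reads $n=r\nu$ votes and returns a committee $V$ that maximizes
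\[
\Gamma(V)=\sum_{B\in\mathcal B}n_B(V)\ln\frac{n_B(V)}{n\vol(B)},
\]
where $n_B(V)$ counts the votes $S$ with $\tau_V(S)\in B$, and $0\ln0=0$. This procedure is neutral.

For the analysis, define the distribution $F_V$ by $F_V(S)=P[\tau_V\in B]/\vol(B)$, where $B$ is the block of $\tau_V(S)$. Let $\ell$ be the number of blocks whose ballot size has positive probability, and let $\kappa=\nu\KL(P\,\|\,F_U)$, where $\KL$ is relative entropy.

\begin{lemma}\label{lem:fit}
With probability at least $0.95$, the output $V$ of $\textsc{Fit}(\mathcal B)$ has $h(\dist(U,V))=O(\kappa+\ell/r)$.
\end{lemma}

\begin{proof}
We have $\Gamma(V)=\ln F_V(\Pi)+D_V$, where $D_V\geq0$ is $n$ times the relative entropy of the empirical distribution of the block of $\tau_V$ with respect to its true distribution. \citet[Theorem~I.3]{A20} proved that this quantity, for any distribution on $\ell$ points, satisfies $\E e^{sD_V}\leq(1-s)^{-(\ell-1)}$ for $0\leq s<1$. We take $s=1/2$. Also, $F_V/\bar P_V$ is a function of $\tau_V$, so its expectation under $P$ equals its expectation under $\bar P_V$, which is at most $1$. By Markov's inequality, each of
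\[
D_V\leq2\ell+30\ln N(U,V)\qquad\text{and}\qquad\ln F_V(\Pi)\leq\ln\bar P_V(\Pi)+15\ln N(U,V)
\]
fails with probability at most $N(U,V)^{-15}$. By~\eqref{eq:sum}, both hold for all $V\neq U$ with probability at least $0.99$.

The variable $\ln(P(\Pi)/F_U(\Pi))$ has mean $r\kappa$. Its negative part is at most $F_U(\Pi)/P(\Pi)$ and so has mean at most $1$. Hence $\Gamma(U)\geq\ln P(\Pi)-100(r\kappa+1)$ with probability at least $0.99$. On these events and that of Lemma~\ref{lem:ratio}, every $V\neq U$ with $\Gamma(V)\geq\Gamma(U)$ satisfies
\[
(\gamma r/2-45)\ln N(U,V)\leq2\ell+100(r\kappa+1).
\]
The lemma follows from~\eqref{eq:orbit} and $r\geq r_0$.
\end{proof}

\subsection{Reducing the number of parameters}\label{sec:coarse}
The partition into single types will suffice unless
\begin{equation}\label{eq:hard}
k>k_0\qquad\text{and}\qquad\ln m<k^{0.01}.
\end{equation}
We assume~\eqref{eq:hard} in this subsection and the next, and use without further mention that $k_0$ is large. There are at most $m^2$ types, and at most $m$ of each size. Types with $q(c)=0$ also have $p(c)=0$ and are omitted from sums. Lemma~\ref{lem:hell} gives $\nu H(P,Q)^2=O(k^2\Lambda)$, which is at most $m^4$. Hence every type satisfies
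\begin{equation}\label{eq:close}
\big|\sqrt{\nu p(c)}-\sqrt{\nu q(c)}\big|\leq m^2.
\end{equation}

Call a type $(x,y)$ \emph{outer} if $|x-ky/m|\geq k^{0.9}$. The next lemma says that outer types decorrelate as soon as the committee moves by $J$. Let $\delta=\exp(-k^{0.79})$.

\begin{lemma}\label{lem:outer}
If $\dist(U,V)\geq J$ and at least one of the types $c,c'$ is outer, then
\[
Q[\tau_U=c,\ \tau_V=c']\leq\delta\sqrt{q(c)q(c')}.
\]
\end{lemma}

\begin{proof}
We may assume that $c=(x,y)$ and $c'=(x',y)$. Put $a=x-ky/m$ and $a'=x'-ky/m$. By symmetry, assume $|a|\geq|a'|$, so that $|a|\geq k^{0.9}$. Let $j=\dist(U,V)$. Under $Q$, given $\tau_V(S)=c'$, the number $|U\cap S|$ is a sum of two independent hypergeometric variables with $k-j$ and $j$ draws. Its mean is
\[
\frac{(k-j)x'}{k}+\frac{j(y-x')}{m-k}=\frac{ky}{m}+\lambda a',\qquad\text{where }\lambda=1-\frac jk-\frac j{m-k}.
\]
Since $-1/2\leq\lambda\leq1-k^{-\theta}$, we have $|a-\lambda a'|\geq k^{0.9-\theta}$. Hoeffding's bound on the moment generating function also holds for sampling without replacement~\citep{H63}. It gives
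\[
Q[\tau_U=c\mid\tau_V=c']\leq e^{-2(a-\lambda a')^2/k}\leq\delta^2.
\]
So the joint probability is at most $\delta^2q(c')$. It is also at most $q(c)$, and we take the geometric mean.
\end{proof}

Let $T$ be the set of outer types with $\nu q(c)\leq2\exp(-k^{0.2})$. Votes of these types are so informative that the minimality of $n^*$ limits their number.

\begin{lemma}\label{lem:few}
It holds that $\nu p(T)\leq k^{0.85}$.
\end{lemma}

\begin{proof}
For $V$ with $\dist(U,V)\geq J$, let
\[
\beta=\sum_{S:\,\tau_U(S)\in T}\sqrt{P_U(S)P_V(S)}=\sum_{c\in T}\sum_{c'}Q[\tau_U=c,\tau_V=c']\sqrt{\frac{p(c)p(c')}{q(c)q(c')}}.
\]
By~\eqref{eq:close}, we have $\sqrt{p(c')/q(c')}\leq1+m^2/\sqrt{\nu q(c')}$, and $\sqrt{\nu p(c)}\leq2m^2$ for $c\in T$. With Lemma~\ref{lem:outer}, this gives
\[
\nu\beta\leq\sum_{c\in T}\sqrt{\nu p(c)}\left(\sqrt{\nu q(c)}+\delta m^3\right)\leq\exp(-k^{0.2}/3).
\]

Suppose that $\nu p(T)>k^{0.85}$, and draw $n=\lfloor\nu/4000\rfloor$ votes. With probability at least $0.99$, at least $z=\lceil k^{0.84}\rceil$ of them have $\tau_U\in T$. The probability that this happens and $P_V(\Pi)\geq P_U(\Pi)$ is at most the sum of $\sqrt{P_U(\Pi)P_V(\Pi)}$ over the profiles with at least $z$ such votes. This sum is at most $\binom nz\beta^z\leq\exp(-k^{1.04}/3)$. There are at most $m^k\leq\exp(k^{1.01})$ committees. Hence maximum likelihood for $\M$ comes within distance $J$ of the truth with probability at least $0.9$. Its boost succeeds with probability at least $0.98$ from $2000n\leq\nu/2<n^*$ votes, a contradiction.
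\end{proof}

Our procedures do not know $\pi$, so they estimate it. A \emph{pilot} reads $\nu$ separate votes, lets $w_y$ be $m$ plus the number of those of size $y$, and sets $w(c)=w_yq_y(x)$ for $c=(x,y)$. By the Chernoff bound, with probability at least $0.99$ every $w_y$ is within a factor $2$ of $\nu\pi(y)+m$. We then call the pilot \emph{good}. For a good pilot,
\begin{equation}\label{eq:pilot}
\nu q(c)\leq2w(c)\ \text{ for all }c,\qquad\text{and}\qquad\nu q(c)\geq w(c)/4\ \text{ whenever }w(c)\geq m^{19}.
\end{equation}

The procedure \textsc{Coarse} runs a pilot and then $\textsc{Fit}(\mathcal B)$, with the following blocks for each size $y$.
\begin{itemize}
\item The outer types with $w(c)\geq m^{21}$ form one \emph{heavy} block.
\item The outer types with $w(c)\leq\exp(-k^{0.2})$ are grouped into \emph{light} blocks by the value of $\lfloor x/k^{0.1}\rfloor$.
\item Every other type is a block by itself.
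\end{itemize}
A pilot looks only at sizes, so \textsc{Coarse} is neutral. We measure the signal that it may miss by the deterministic quantity
\[
t=\nu\sum_{c\in G_0}\frac{(p(c)-q(c))^2}{q(c)},\qquad\text{where }G_0=\{c\text{ outer}:\nu q(c)\geq m^{20}\}.
\]

\begin{lemma}\label{lem:coarse}
There is a constant $C_1$ such that, if $r\geq Lk^{-\theta}$, the output $V$ of \textsc{Coarse} satisfies $h(\dist(U,V))\leq C_1(t+k^{0.96})$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
We fix a good pilot and bound $\ell$ and $\kappa$ in Lemma~\ref{lem:fit}. Within the support of $q_y$, the ratio
\[
\frac{q_y(x+1)}{q_y(x)}=\frac{(k-x)(y-x)}{(x+1)(m-k-y+x+1)}
\]
lies in $[m^{-2},m^2]$, and its logarithm drops by at least $1/k$ when $x$ grows by $1$. So, on either side of the mode, $s$ consecutive steps change $\ln q_y$ by at least $s(s-1)/(2k)$. For the outer types of size $y$ that are neither heavy nor light, $\ln q_y(x)$ lies in an interval of length at most $2k^{0.2}$. There are thus $O(k^{0.6})$ of them. Each size also has $O(k^{0.9})$ light blocks and $O(k^{0.9})$ types that are not outer. Hence $\ell=O(Lk^{0.9})$ and $\ell/r=O(k^{0.96})$.

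Next,
\[
\kappa=\nu\sum_B\sum_{c\in B}p(c)\ln\frac{p(c)q(B)}{p(B)q(c)}.
\]
Single types contribute nothing. The inner sum is the infimum over $b>0$ of
\[
\sum_{c\in B}\left(p(c)\ln\frac{p(c)}{b\,q(c)}-p(c)+b\,q(c)\right).
\]
Taking $b=1$ and using $\ln s\leq s-1$ bounds it by $\sum_{c\in B}(p(c)-q(c))^2/q(c)$. By~\eqref{eq:pilot}, the heavy blocks lie in $G_0$, so they contribute at most $t$. The light blocks lie in $T$, and in each of them $q(B)/q(c)\leq m^{3k^{0.1}}$. By Lemma~\ref{lem:few}, they contribute at most $k^{0.85}\cdot3k^{0.1}\ln m\leq3k^{0.96}$.
\end{proof}

\subsection{Recovering the missing signal}\label{sec:scan}
The procedure \textsc{Scan} is given a list of committees. It runs a pilot and sets $G=\{c\text{ outer}:w(c)\geq m^{19}\}$. For a committee $V$ and a vote $S$, define $X_V(S)\in\mathbb R^G$ by
\[
X_V(S)_c=\frac{\mathbf 1[\tau_V(S)=c]-q_y(x)\mathbf 1[|S|=y]}{\sqrt{r\,w(c)}},\qquad c=(x,y).
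\]
\textsc{Scan} reads $n=r\nu$ further votes, computes $Z_V=\sum_iX_V(S_i)$, and returns a listed committee that maximizes the Euclidean norm $\|Z_V\|$.

\begin{lemma}\label{lem:scan}
There is a constant $C_2$ with the following property. Let $5\leq u\leq m^2$, and fix a list of at most $e^{u-5}$ committees that contains $U$. If
\begin{equation}\label{eq:scan}
rt\geq C_2\big(\sqrt{kLu}+u+r\big),
\end{equation}
then \textsc{Scan} returns a committee within distance $J$ of $U$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
Fix a good pilot, so that $G\supseteq G_0$. Call $V$ \emph{far} if $\dist(U,V)\geq J$. Below, $V$ is always either far or equal to $U$.

\paragraph{Means.} Let $p_V(c)=P[\tau_V=c]$ and $e_V(c)=\nu(p_V(c)-q(c))/\sqrt{w(c)}$ for $c\in G$. Then $\E Z_V=\sqrt r\,e_V$. By~\eqref{eq:close}, every type $c'$ satisfies
\[
\nu|p(c')-q(c')|\leq2m^2\sqrt{\nu q(c')}+m^4.
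\]
With~\eqref{eq:pilot}, this gives $|e_U(c)|\leq3m^2$. For far $V$, we combine it with Lemma~\ref{lem:outer} to get
\[
\nu|p_V(c)-q(c)|\leq\sum_{c'}Q[\tau_V=c,\tau_U=c']\,\frac{\nu|p(c')-q(c')|}{q(c')}\leq2\delta m^3\sqrt{\nu q(c)}+m^5,
\]
so that $|e_V(c)|\leq m^{-4}$. Consequently,
\begin{equation}\label{eq:means}
\mu:=\|\E Z_U\|^2\geq rt/4,\qquad\text{and}\qquad\|\E Z_V\|\leq\sqrt r\,m^{-3}\ \text{ for far }V.
\end{equation}
In both cases $|e_V(c)|\leq3m^2$, which implies $p_V(c)\leq2q(c)$ on $G$.

\paragraph{Second moments.} Let $s=\sum_{c\in G}\nu q(c)(1-q_y(x))/w(c)$. This number does not depend on $V$, and $s\leq2|G|\leq4kL$. Expanding the squares gives
\[
n\,\E\|X_V(S)\|^2=s+\sum_{c\in G}\frac{e_V(c)(1-2q_y(x))}{\sqrt{w(c)}}\in[s-1,s+1].
\]
Hence $Y_V=Z_V-\E Z_V$ satisfies $\E\|Y_V\|^2\leq s+1$, and $\E\|Y_U\|^2\geq s-1-\mu/n$.

For a unit vector $v\in\mathbb R^G$, put $g(c)=v_c/\sqrt{rw(c)}$ on $G$ and $g=0$ elsewhere. Then $\langle v,X_V(S)\rangle$ is $g(\tau_V(S))$ minus its conditional mean under $Q$ given $|S|$. Therefore
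\[
n\,\E\langle v,X_V(S)\rangle^2\leq2n\sum_{c\in G}(p_V(c)+q(c))g(c)^2\leq12.
\]
So the covariance matrix $\Sigma_V$ of $Y_V$ has operator norm at most $12$. Also, $Y_V$ is a sum of $n$ i.i.d.\ centered vectors of norm at most $b=4m^{-9}$.

\paragraph{Far committees.} We use the inequality of \citet{B02} in the following form. If $Y$ is a sum of i.i.d.\ centered vectors of norm at most $b$, and its covariance matrix has operator norm at most $\sigma^2$, then with probability at least $1-e^{-u}$,
\[
\|Y\|\leq\E\|Y\|+\sqrt{2u(\sigma^2+2b\,\E\|Y\|)}+bu/3.
\]
For $Y_V$, the right-hand side is at most $\sqrt{s+1}+6\sqrt u$. By~\eqref{eq:means} and a union bound, with probability at least $0.99$ all far committees on the list satisfy
\begin{equation}\label{eq:far}
\|Z_V\|^2\leq\big(\sqrt{s+1}+6\sqrt u+\sqrt r\,m^{-3}\big)^2\leq s+O\big(\sqrt{kLu}+u+r\big).
\end{equation}

\paragraph{The ground truth.} We have $\|Z_U\|^2=\mu+2\langle\E Z_U,Y_U\rangle+\|Y_U\|^2$. The inner product has mean $0$ and variance at most $12\mu$. Expanding $\|Y_U\|^2$ into its diagonal and off-diagonal terms, which are uncorrelated, bounds its variance by $b^2\,\E\|Y_U\|^2+2\operatorname{tr}(\Sigma_U^2)\leq25(s+1)$. By Chebyshev's inequality and $n\geq2$, with probability at least $0.98$,
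\[
\|Z_U\|^2\geq s+\mu/2-O\big(\sqrt\mu+\sqrt{kL}\big)\geq s+rt/16-O\big(\sqrt{kL}\big).
\]
Under~\eqref{eq:scan} with $C_2$ large, this exceeds the bound in~\eqref{eq:far}. Including the pilot, the total failure probability is at most $0.04$.
\end{proof}

\subsection{Putting the procedures together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C\geq r_0$ be a large constant, chosen after $k_0$. For each $L\in\{1,\dots,m+1\}$, let $r$ be the least power of two that is at least $C(\sqrt L+Lk^{-\theta})$. For each such $L$ and each power of two $\nu$, consider these neutral procedures:
\begin{enumerate}
\item \textsc{Fit} with the partition into single types;
\item the boost of procedure~1;
\item the boost of \textsc{Coarse};
\item for each $\rho\in\{0,\dots,k\}$, the boost of the following: run procedure~3, and then run \textsc{Scan}, with new votes, on the committees within distance $\rho$ of its output.
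\end{enumerate}
Each reads at most $n=2^{23}r\nu$ votes, and we put it in $\mathcal F_n$. Since $n$ and $L$ determine $\nu$, we have $|\mathcal F_n|\leq(m+1)(k+4)\leq m^3$. These families depend only on $m$ and $k$. Let $R$ be the rule that Theorem~\ref{thm:merge} builds from them. It remains to show that, for $L=L(\M)$ and $n^*\leq\nu<2n^*$, one of the procedures succeeds with probability at least $2/3$.

For the partition into single types, $\kappa=0$ and $\ell\leq2kL$. By Lemma~\ref{lem:fit}, with probability at least $0.95$ the output $V$ of procedure~1 satisfies
\begin{equation}\label{eq:fine}
h(\dist(U,V))=O(k^{1+\theta}/C).
\end{equation}

\paragraph{Case 1: $k\leq k_0$.} For large $C$, the bound~\eqref{eq:fine} is below $1$. So $V=U$, and procedure~1 succeeds.

\paragraph{Case 2: $k>k_0$ and $\ln m\geq k^{0.01}$.} Here $h(J)\geq\theta J\ln m\geq\theta k^{1+\theta}$. For large $C$, \eqref{eq:fine} gives $\dist(U,V)\leq J$, and procedure~2 succeeds.

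\paragraph{Case 3: \eqref{eq:hard} holds and $t\leq k^{0.97}$.} By Lemma~\ref{lem:coarse}, \textsc{Coarse} comes within distance $2C_1k^{0.97}\leq J$ with probability at least $0.9$. So procedure~3 succeeds.

\paragraph{Case 4: \eqref{eq:hard} holds and $t>k^{0.97}$.} Let $\alpha=\min\{1,2C_1t/\Lambda\}$. By Lemma~\ref{lem:coarse} and $h(j)\geq j\Lambda/k$, \textsc{Coarse} comes within distance $\alpha k$ with probability at least $0.9$. Put $\xi=\min\{1,C_0\alpha^3\}$ and $\rho=\lfloor\xi k\rfloor$. By Lemma~\ref{lem:boost}, the list given to \textsc{Scan} contains $U$ with probability at least $0.98$. Since $k\leq\Lambda$,
\[
h(\rho)\leq h(\xi k)\leq\xi\big(1+\ln(1/\xi)\big)\Lambda\leq3\xi^{2/3}\Lambda=O(\alpha^2\Lambda).
\]
We can therefore take $u=3h(\rho)+5=O(\alpha^2\Lambda+1)$ in Lemma~\ref{lem:scan}. As $\alpha\Lambda=O(t)$ and $t>k^{0.97}$, we obtain
\[
u=O(t)\qquad\text{and}\qquad\sqrt{kLu}=O\big(\sqrt L\,(\alpha\Lambda+\sqrt k)\big)=O(\sqrt L\,t).
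\]
Since $r\geq C\sqrt L$ and $t\geq2C_2$, condition~\eqref{eq:scan} holds for large $C$. So \textsc{Scan} comes within distance $J$ with overall probability at least $0.9$, and procedure~4 with this $\rho$ succeeds.
\end{proof}

\section{Limitations of ABCC Rules and of General Rules}\label{sec:lower}
We first show that the guarantee of Theorem~\ref{thm:main} is far beyond the reach of ABCC rules, even under well-behaved noise. For $m=3k$, the loss is exponential in $m$.

\begin{theorem}\label{thm:abcc}
For every ABCC rule $f$, there is a symmetric noise model $\M$ with ballots of size $k$, which is $d$-monotonic for a natural and alternative-independent metric $d$, such that $n^*(\M)<\infty$ and
\[
n(f,\M)=\Omega\left(\binom mk^{1/3}m^{-3}\right)\cdot n^*(\M).
\]
\end{theorem}

\begin{proof}
Let $Q$ be uniform on committees. In the model $\M_1$, a voter casts the ground truth with a small probability $\eta$ and otherwise draws from $Q$. In the model $\M_2$, $P_U(S)$ is proportional to $(1+|U\cap S|/k)Q(S)$. Both are monotonic for the metric~\eqref{eq:metric}, which is natural in these two cases.

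In $\M_1$ we have $H_1^2\sim\eta^2\binom mk/2$ as $\eta\to0$. In $\M_2$ we have $P_U\leq2Q$. Moreover, when $\dist(U,V)=1$, the ratios $P_U/Q$ and $P_V/Q$ differ by $\Omega(1/k)$ with $Q$-probability at least $k/m$, so $H_1^2=\Omega(1/(km))$. By Lemma~\ref{lem:hell},
\[
n^*(\M_1)=O\Big(m\,\eta^{-2}\big/\tbinom mk\Big)\qquad\text{and}\qquad n^*(\M_2)=O(m^3).
\]

Let $g(V,S)$ be $f(|V\cap S|,k)$ minus its mean for $S\sim Q$, and let $\sigma^2=\E_Q\,g(V,S)^2$. Neither the mean nor $\sigma$ depends on $V$, so $f$ maximizes $\sum_ig(V,S_i)$. If $\sigma=0$, all committees always tie and $f$ never succeeds. Otherwise, let $a=g(U,U)/\sigma>0$.

Suppose first that $a\geq\binom mk^{1/3}$, and draw $n$ votes from $\M_2$. Both $\sum_i|g(U,S_i)|$ and $\sum_{i\geq2}|g(S_1,S_i)|$ have mean at most $2n\sigma$. So, with probability at least $0.9$, the score of the committee $S_1$ minus that of $U$ is at least $(a-40n)\sigma$. Thus $n(f,\M_2)\geq a/40$, as required.

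Suppose now that $a<\binom mk^{1/3}$. Let $D_V=g(U,U)-g(V,U)$, and let $v_V$ be the variance of $g(U,S)-g(V,S)$ under $Q$. Averaged over all committees $V$, these satisfy $\E D_V^2=(a^2+1)\sigma^2$ and $\E v_V=2\sigma^2$. So some $V$ has $v_V>0$ and $D_V^2\leq(a^2+1)v_V/2$. Under $\M_1$, the score difference between $U$ and $V$ from one vote has mean $\eta D_V$, and its variance tends to $v_V$ as $\eta\to0$. Take $n=\lfloor1/(100\eta^2(a^2+1))\rfloor$ votes. For small $\eta$, the mean of the total difference is at most a tenth of its standard deviation, and by the central limit theorem $U$ beats $V$ with probability below $2/3$. Hence
\[
\frac{n(f,\M_1)}{n^*(\M_1)}=\Omega\left(\frac{\binom mk}{m(a^2+1)}\right)=\Omega\left(\binom mk^{1/3}m^{-1}\right).\qedhere
\]
\end{proof}

Our last result shows that the number of ballot sizes matters for every rule.

\begin{theorem}\label{thm:sizes}
Let $k\geq2$ and $2\leq L\leq m-2k$. For every rule $R$, there is a symmetric noise model $\M$ with $L$ ballot sizes, which is $d$-monotonic for an alternative-independent metric $d$, such that $n^*(\M)<\infty$ and $n(R,\M)=\Omega\big(\sqrt{L/\ln(m/k)}\big)\cdot n^*(\M)$.
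\end{theorem}

\begin{proof}
Let $Q$ draw a uniform size from $\{k,\dots,k+L-1\}$ and then a uniform set of that size. For each such size $y>k$, let $K_y$ be the transition matrix from $|U\cap S|$ to $|V\cap S|$, where $\dist(U,V)=1$ and $S$ is a uniform set of size $y$. It is self-adjoint on $L^2(q_y)$, a space of dimension $k+1$. Choose an orthonormal eigenbasis $1,\varphi_{y,1},\dots,\varphi_{y,k}$, with eigenvalues $1,\lambda_{y,1},\dots,\lambda_{y,k}$. The probability $1-K_y(x,x)$ is a convex combination of $x/k$ and $1-x/k$. Taking the trace,
\[
\sum_{i=1}^k(1-\lambda_{y,i})\geq\sum_{x=0}^k\frac{\min\{x,k-x\}}k\geq\frac k5.
\]
For a vector $\omega$ of signs $\omega_{y,i}\in\{-1,1\}$, put $\zeta_\omega(x,y)=\sum_i\omega_{y,i}\varphi_{y,i}(x)$ for $y>k$, and $\zeta_\omega(x,k)=0$. For small $\eta>0$, define the symmetric model $\M_\omega$ by $P^\omega_U(S)=(1+\eta\,\zeta_\omega(\tau_U(S)))\,Q(S)$. As $\eta\to0$,
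\[
H_1^2\sim\frac{\eta^2}{2L}\sum_{y,i}(1-\lambda_{y,i})\geq\frac{\eta^2k}{20},
\]
so $n^*(\M_\omega)=O(\Lambda/(\eta^2k))$ for every $\omega$, by Lemma~\ref{lem:hell}.

Let $n=\lfloor\eta^{-2}\sqrt{L\Lambda/k}\rfloor$. Choose a committee $U$ that, on $n$ votes from $Q$, is the sole output of $R$ with probability at most $1/\binom mk\leq e^{-\Lambda}$. For independent uniform sign vectors $\omega$ and $\omega'$,
\[
\E_{\Pi\sim Q}\left(\frac{\E_\omega P_U^\omega(\Pi)}{Q(\Pi)}\right)^2=\E\left(1+\frac{\eta^2\langle\omega,\omega'\rangle}{L}\right)^n\leq\exp\left(\frac{n^2\eta^4k}{2L}\right)\leq e^{\Lambda/2}.
\]
By the Cauchy--Schwarz inequality, the success probability of $R$ with ground truth $U$, averaged over $\omega$, is at most $e^{-\Lambda/4}\leq3^{-1/2}<2/3$. So $n(R,\M_\omega)>n$ for some $\omega$, and the ratio to $n^*(\M_\omega)$ is $\Omega(\sqrt{Lk/\Lambda})$, as claimed.

For small $\eta$, the most likely votes in $\M_\omega$ are exactly the committees. Mixing in a point mass at the ground truth makes it the unique most likely vote, so the model becomes monotonic for the metric~\eqref{eq:metric}. If the mass is small enough, then by continuity $H_1^2=\Omega(\eta^2k)$ still holds and $R$ still succeeds on $n$ votes with probability below $2/3$.
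\end{proof}

\section{Discussion and open problems}\label{sec:open}
For fixed-size ballots and symmetric noise, the conflict between robustness and sample complexity comes from the restriction to ABCC rules. Without this restriction, knowing the noise is worth only a constant factor. For $L$ sizes, Theorems~\ref{thm:main} and~\ref{thm:sizes} show that the best factor is $\Theta(\sqrt L)$ when $m=O(k)$ and $L\leq k^{1/100}$. We have not determined it for all $L$. For unrestricted ballots, it lies between $\Omega(\sqrt{m/\ln(m/k)})$ (for $k\geq2$) and $O(m)$.

Some assumption on $k$ is needed to cover all symmetric models. If $m=2k$, the votes generated by one symmetric model from $U$ are generated by another from the complement of $U$, and no rule can be right for both. Taking complements extends Theorem~\ref{thm:main} to $2m/3\leq k<m$. It would be interesting to know how the factor grows as $k$ approaches $m/2$.

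Our constants are very large, and our rule does not run in polynomial time. The latter is probably unavoidable in full generality. In the problem of learning a parity of $k$ variables under constant noise~\citep{BKW03}, the examples with label $0$ form a symmetric model with $H_1=\Omega(1)$, and hence $n^*=O(m)$. A polynomial-time rule with the guarantee of Theorem~\ref{thm:main} would therefore solve this problem in polynomial time. We leave open which classes of noise admit a rule that is robust, sample-optimal, and also efficiently computable.

\end{document}
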